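# On the Breakdown of MUSIC with Toeplitz Rectification: Critical Window and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vallet and Loubaton showed that MUSIC applied to the Toeplitz rectified sample correlation matrix (R-MUSIC) is consistent for large arrays at any fixed signal to noise ratio. This paper asks where the method does break down, and how much is lost there by relying on eigenvectors. For widely spaced sources, nothing is lost. With $M$ sensors, $N$ samples and signal to noise ratios $(\sqrt{2\log M}+\kappa_k)/\sqrt N$, R-MUSIC locates all the sources with limiting probability $\prod_k\Phi(\kappa_k)$, where $\Phi$ is the standard normal distribution function and the directions are drawn uniformly. The probability that another estimator succeeds on data where R-MUSIC fails tends to zero. Given success, the errors remain Gaussian, with no inflation of their variance. The main step locates the largest eigenvalues of the normalized rectified noise at $\sqrt{2\log M}$, up to an additive error of order $(\log\log M)^{10}/\sqrt{\log M}$. We also show that the ends of the array generate an arcsine law which reaches the same level.

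**Index Terms**—DoA estimation, Toeplitz rectification, threshold effect, random Toeplitz matrices

## I. INTRODUCTION

Suppose that a Uniform Linear Array of $M$ sensors observes $K$ narrowband sources with Directions of Arrival (DoA) $\theta_1,\dots,\theta_K$, and delivers the snapshots

$$\mathbf y_n=\sum_{k=1}^K\mathbf a(\theta_k)s_{k,n}+\mathbf v_n,\qquad n=1,\dots,N,$$

where the steering vectors $\mathbf a(\theta)$ have unit norm and $\mathbf v_n$ is white Gaussian noise of variance $\sigma^2$.

Every DoA estimator starts to produce outliers when the Signal to Noise Ratio (SNR) is low enough. For maximum likelihood, this happens when a noise peak of the periodogram overtakes the peak of a source [2], [3]. Subspace methods have their own causes of failure [4]. When $M/N\to c>0$, the eigenvalue of the Sample Correlation Matrix (SCM) attached to a source of power $\gamma$ leaves the noise spectrum only if $\gamma/\sigma^2>\sqrt c$. The analysis of MUSIC and G-MUSIC rests on such a separation [5], [6].

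Toeplitz rectification [7] replaces each diagonal of the SCM by its mean. Vallet and Loubaton [1] proved that the resulting R-MUSIC estimates are consistent and asymptotically normal at every fixed SNR, with no separation condition. The breakdown of R-MUSIC thus takes place at an SNR which vanishes as $M$ grows, and which their analysis leaves undetermined.

Finding it requires the largest eigenvalues of the rectified noise. The analyses in [1], [8]–[11] bound the norm of a Toeplitz matrix by the supremum of its symbol, which gives at best the order $\log M/\sqrt N$. For Toeplitz matrices with i.i.d. coefficients, Sen and Virág [12] obtained an exact first order equivalent, extended to rectangular matrices in [13]. The rectified noise has a singular variance profile, namely that of the balanced Toeplitz matrices whose bulk spectrum was studied by Basak and Bose [14], and these results do not apply to it. Moreover, even an exact first order equivalent would be insufficient here, because the whole transition from failure to success occurs in a window of relative width $1/\sqrt{\log M}$.

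In this paper, we resolve that window. The models are given in Section II. Section III locates the noise eigenvalues with an error much smaller than the window. Section IV derives the probability of success of R-MUSIC and the law of its errors, and proves that no estimator does better. Section V evaluates the formulas and Section VI concludes. The proofs are in the appendices.

*Notations:* We set $\ell=\log M$ and $b=\sqrt{2\ell}$. The Euclidean and spectral norms are written $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$. The eigenvalues of a Hermitian matrix are $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\dots$, and inequalities between such matrices refer to quadratic forms. Distances between angles are taken on the circle. An integral without limits is taken with respect to the uniform probability on the circle. The positive constants $C,c$ may change from line to line.

## II. MODELS AND ASSUMPTIONS

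The observations form the matrix $\mathbf Y=\mathbf A\mathbf S+\mathbf V$. Here $\mathbf A$ has columns $\mathbf a_k=\mathbf a(\theta_k)$, with

$$\mathbf a(\theta)=M^{-1/2}\big[1,e^{\mathrm i\theta},\dots,e^{\mathrm i(M-1)\theta}\big]^T,$$

the matrix $\mathbf S$ has rows $\mathbf s_1,\dots,\mathbf s_K$, and $\mathbf V$ has i.i.d. $\mathcal N_{\mathbb C}(0,\sigma^2)$ entries. Two signal models are used.

**Assumption 1** (Conditional model). *The matrix $\mathbf S$ is deterministic, and $\gamma_k=\|\mathbf s_k\|^2/N$.*

No decorrelation is required in this model, so the sources may be coherent.

**Assumption 2** (Unconditional model). *The entries $s_{k,n}\sim\mathcal N_{\mathbb C}(0,\gamma_k)$ are independent of each other and of $\mathbf V$.*

We let $M\to\infty$ with $K$ fixed, and assume that $N=N(M)$ grows faster than every power of $\log M$. This includes the regime of [1] as well as strongly undersampled arrays. Except in Section IV-D, the DoA are at mutual distance at least $M^{-1/2}$, and the normalized powers $\beta_k=\sqrt N\gamma_k/\sigma^2$ satisfy

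$$cb\le\beta_k\le Cb,\qquad \beta_k-b\to\kappa_k\in[-\infty,+\infty].\tag{1}$$

## III. THE EDGE OF THE RECTIFIED SCM

Let $\pi_{\mathcal T}$ be the orthogonal projection onto Toeplitz matrices for the Frobenius inner product. The rectified SCM is $\tilde{\mathbf R}=\pi_{\mathcal T}(\mathbf Y\mathbf Y^*/N)$, and its normalized noise part is

$$\mathbf H=\sqrt N\,\pi_{\mathcal T}\Big(\frac{\mathbf V\mathbf V^*}{N\sigma^2}-\mathbf I\Big).$$

The following result is proved in Appendix A.

**Theorem 1.** *For every fixed $k$, both $\|\mathbf H\|$ and $\lambda_k(\mathbf H)$ are equal to*

$$\sqrt{2\log M}+\mathcal O_{\mathbb P}\Big(\frac{(\log\log M)^{10}}{\sqrt{\log M}}\Big).$$

The lower bound is easy to explain. Since $\mathbf a(\theta)\mathbf a(\theta)^*$ is Toeplitz, $\mathbf a(\theta)^*\mathbf H\mathbf a(\theta)$ is the standardized periodogram of the noise, whose maximum is close to $b$. The theorem says that maximizing over all unit vectors, instead of steering vectors, gains only $o(1)$.

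The upper bound is delicate because a second mechanism reaches the same level. The outer diagonals of the SCM contain few entries and remain noisy after averaging. Their effect is seen from the first sensor, represented by the coordinate vector $\mathbf e_1$.

**Proposition 1.** *Let $\mathbf h_1,\dots,\mathbf h_M$ be orthonormal eigenvectors of $\mathbf H$. The measure $\sum_j|\mathbf e_1^*\mathbf h_j|^2\delta_{\lambda_j(\mathbf H)/b}$ converges weakly, in probability, to the arcsine law $\frac{dx}{\pi\sqrt{1-x^2}}$ on $[-1,1]$.*

The proof is in Appendix B. Each dyadic distance from the ends of the array contributes a variance $\log2$, and these contributions combine as in Muraki's monotone central limit theorem [15]. A total variance $\log M$ then gives the edge $\sqrt{2\log M}$. The outer diagonals therefore cannot be treated as a perturbation in Theorem 1.

## IV. THE BREAKDOWN OF R-MUSIC

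### A. Transition of the noise subspace

Let $\boldsymbol\Pi$ be the orthogonal projector onto the kernel of $\mathbf A^*$. Let $\tilde{\boldsymbol\Pi}$ be the spectral projector of the $M-K$ smallest eigenvalues of $\tilde{\mathbf R}$. The R-MUSIC cost function is $\tilde\eta(\theta)=\|\tilde{\boldsymbol\Pi}\mathbf a(\theta)\|^2$. Put

$$p_*=\prod_{k=1}^K\Phi(\kappa_k).$$

**Theorem 2.** *Under Assumption 1 or 2, $\tilde\eta(\theta_1),\dots,\tilde\eta(\theta_K)$ converge jointly in distribution to independent $\{0,1\}$-valued variables, the $k$-th being $0$ with probability $\Phi(\kappa_k)$. Moreover, $\|\tilde{\boldsymbol\Pi}-\boldsymbol\Pi\|$ converges in distribution to a variable equal to $0$ with probability $p_*$, and to $1$ otherwise.*

Even inside the window, each steering vector is thus either fully recovered or fully lost. For the ordinary SCM, the overlap instead grows continuously from zero above the threshold.

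### B. Asymptotic normality given success

The estimates analyzed in [1] minimize $\tilde\eta$ over intervals known to contain the DoA. A study of outliers calls for a global definition. We take for $\tilde\theta_1,\dots,\tilde\theta_K$ the $K$ deepest local minima of $\tilde\eta$ on the whole circle, labelled so as to best match the DoA. Degenerate cases are settled arbitrarily.

**Theorem 3.** *Under Assumption 1 or 2, suppose that $p_*>0$. Conditionally on $\|\tilde{\boldsymbol\Pi}-\boldsymbol\Pi\|<1/2$,*

$$\Big(\frac{M\sqrt N\,\gamma_k}{\sqrt6\,\sigma^2}\,(\tilde\theta_k-\theta_k)\Big)_{k\le K}\xrightarrow[M\to\infty]{\mathcal D}\mathcal N_{\mathbb R^K}(\mathbf 0,\mathbf I).$$

The variance found in [1] at fixed SNR can be written $6\sigma^2(\gamma_k+\sigma^2)/(NM^2\gamma_k^2)$. Since $\gamma_k/\sigma^2\to0$ here, that formula remains exact throughout the breakdown, provided that the failures are counted separately. Theorems 2 and 3 are proved in Appendix C.

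### C. Optimality of R-MUSIC

To compare R-MUSIC with arbitrary procedures, we draw the DoA independently and uniformly on the circle, independently of $(\mathbf S,\mathbf V)$. The spacing condition of Section II then holds with probability tending to one. An *estimator* is any measurable map from $\mathbf Y$ to a set of $K$ angles. It may use the values of $\sigma^2$ and of the $\gamma_k$.

Fix $\epsilon>0$ and a sequence $r_M\to0$. Let $\hat\Omega$ be the event that every DoA is within $r_M$ of an output of the estimator. Let $\tilde\Omega$ be the event that every DoA is within $\epsilon/M$ of an R-MUSIC estimate.

**Theorem 4.** *Under Assumption 2, for every sequence of estimators,*

$$\mathbb P(\tilde\Omega)\to p_*\qquad\text{and}\qquad\mathbb P(\hat\Omega\setminus\tilde\Omega)\to0.$$

*In particular, $\limsup\mathbb P(\hat\Omega)\le p_*$.*

The competitor, which may be maximum likelihood, is only asked to be consistent. The bound on $\mathbb P(\hat\Omega)$ reflects the classical outlier mechanism of [2], [3], and is proved in Appendix D by a truncated second moment argument of a standard kind [16]. The new fact is that a subspace method attains this bound.

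### D. Closely spaced DoA

Theorem 1 also gives the subspace transition in the two-source scenario of [1].

**Proposition 2.** *Under Assumption 2, let $K=2$, $\beta_1=\beta_2=\beta$ and $\theta_2=\theta_1+\alpha/M$, with $\alpha\notin2\pi\mathbb Z$ fixed. Suppose that $\beta(1-|\mathbf a_1^*\mathbf a_2|)-b\to\kappa\in\mathbb R$. Let $\mathbf u_-$ be a unit eigenvector for the smaller positive eigenvalue of $\mathbf A\mathbf A^*$, and let $\zeta_M=\|\pi_{\mathcal T}(\mathbf u_-\mathbf u_-^*)\|_F$. Then, for every $t\in(0,1)$,*

$$\mathbb P\big(\|\tilde{\boldsymbol\Pi}-\boldsymbol\Pi\|<t\big)-\Phi(\kappa/\zeta_M)\to0.$$

The proof is in Appendix C. Compared with the separation condition of G-MUSIC, $\sqrt{M/N}$ is replaced by $\sqrt{2\log M/N}$. We make no claim of optimality in this scenario.

## V. NUMERICAL VALUES

For one source and $N=2M$, the table gives the SNR $\gamma/\sigma^2$ at which the limit formula predicts 50% and 99% of success.

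| $M$ | 50% | 99% | SCM separation threshold |
|---|---|---|---|
| 40 | −5.2 dB | −2.5 dB | −1.5 dB |
| 256 | −8.3 dB | −6.0 dB | −1.5 dB |
| 1024 | −10.8 dB | −8.7 dB | −1.5 dB |

These values are not simulations. The remainder in Theorem 1 decays too slowly to guarantee their accuracy at such sizes.

## VI. CONCLUSION

For widely spaced sources, R-MUSIC breaks down at the SNR $\sqrt{2\log M/N}$, with a Gaussian transition profile of width $1/\sqrt N$. Asymptotically, it fails only on data where every other estimator fails too. Theorem 1 does not identify the limit law of $\lambda_1(\mathbf H)$. Proposition 1 suggests that this law could involve the ends of the array as well as the periodogram.

## APPENDIX A
## PROOF OF THEOREM 1

In all the appendices, $\sigma=1$ and $M$ is large.

### A. Preliminary results

We use four classical facts on Gaussian variables [17]–[19].

- **(G1)** A smooth function $f$ of a standard Gaussian vector satisfies $\mathrm{Var}f\le\mathbb E\|\nabla f\|^2$.
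- **(G2)** A polynomial $f$ of degree $k$ in Gaussian variables satisfies $\|f\|_{L^r}\le Cr^{k/2}\|f\|_{L^2}$ for $r\ge2$.
- **(G3)** The supremum of a centered Gaussian process with variances at most $v$ exceeds its mean by $x>0$ with probability at most $e^{-x^2/(2v)}$.
- **(G4)** A centered Gaussian Hermitian matrix $\mathbf X$ of size $n$ satisfies $\mathbb E\|\mathbf X\|\le(2\|\mathbb E\mathbf X^2\|\log 2n)^{1/2}$.

Write $\mathbf H=N^{-1/2}\sum_n\mathbf X_n$, with $\mathbf X_n=\pi_{\mathcal T}(\mathbf v_n\mathbf v_n^*-\mathbf I)$. Let $\mathbf G$ be a standard Gaussian element of the real space of Hermitian Toeplitz matrices, that is,

$$\mathbf G_{jl}=\frac{g_{j-l}}{\sqrt{M-|j-l|}},\qquad g_{-m}=\overline{g_m},$$

with $g_0\sim\mathcal N_{\mathbb R}(0,1)$ and $g_1,g_2,\ldots\sim\mathcal N_{\mathbb C}(0,1)$ independent. The matrices $\mathbf X_n$, $\mathbf H$ and $\mathbf G$ are centered and have the same covariance, given by

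$$\mathbb E|\mathrm{Tr}(\mathbf G\mathbf T)|^2=\|\pi_{\mathcal T}(\mathbf T)\|_F^2.\tag{2}$$

Their laws are invariant under *modulation*, which is conjugation by $\mathrm{diag}(e^{\mathrm ij\theta})_j$. Summing a geometric series on each diagonal gives

$$\|\pi_{\mathcal T}(\mathbf a(\theta)\mathbf a(\theta')^*)\|_F\le\frac{C\sqrt\ell}{M|\theta-\theta'|}.\tag{3}$$

**Lemma 1.** *Let $Z(\theta)$ be a trigonometric polynomial of degree at most $M$ whose coefficients are Gaussian polynomials of degree at most $k\le4$. Suppose that $\mathbb E|Z(\theta)|^2\le s^2$ for all $\theta$. Then $\sup|Z|$ is at most $C\ell^{k/2}s$, both in $L^\ell$ and with probability at least $1-1/M$.*

*Proof.* By Bernstein's inequality, $\sup|Z|$ is at most twice the maximum over $7M$ equally spaced points. Apply (G2) with $r=\ell$ at these points, and then Markov's inequality. □

The norm of a Toeplitz matrix is at most the supremum of its symbol, which here has variance $\mathcal O(\ell)$. Hence

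$$\mathbb E\|\mathbf X_1\|^4+\mathbb E\|\mathbf G\|^4\le C\ell^6,\qquad\mathbb P(\|\mathbf G\|>C\ell)\le1/M.\tag{4}$$

**Lemma 2.** *Let $\Theta$ be a real function on Hermitian matrices with $|\frac{d^3}{dt^3}\Theta(\mathbf X+t\mathbf X')|\le\ell^C\|\mathbf X'\|^3$ for all $\mathbf X,\mathbf X'$. Then $\mathbb E\Theta(\mathbf H)-\mathbb E\Theta(\mathbf G)\to0$.*

*Proof.* Following Lindeberg, replace the $\mathbf X_n$ one at a time by independent copies of $\mathbf G$. The Taylor terms of order at most two have equal expectations. By (4), the remainders add up to at most $\ell^{C}N^{-1/2}\to0$. □

The next lemma shows that $\mathbf u^*\mathbf G\mathbf u$ has variance close to one only if $\mathbf u$ is close to a steering vector. Its proof borrows the Fourier argument of linearity testing [20]. We will twice use the identity

$$\min_z\sum_{j\in B}|z_j-z|^2=\frac1{|B|}\sum_{j<j'\in B}|z_j-z_{j'}|^2.\tag{5}$$

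**Lemma 3.** *For a unit vector $\mathbf u$, let $\Delta(\mathbf u)=\min_{\theta,|\omega|=1}\|\mathbf u-\omega\mathbf a(\theta)\|$. Then $\|\pi_{\mathcal T}(\mathbf u\mathbf u^*)\|_F^2\le1-c\Delta(\mathbf u)^2$.*

*Proof.* Let $\delta=\|\mathbf u\mathbf u^*-\pi_{\mathcal T}(\mathbf u\mathbf u^*)\|_F$. We must show that $\Delta(\mathbf u)\le C\delta$, and may assume $\delta\le1/4$.

Put $n=\lfloor M/4\rfloor$. For $0\le k\le2n$, let $\mathbf x_k$ and $\mathbf y_k$ consist of the first and the last $M-k$ entries of $\mathbf u$. The two corresponding principal submatrices of a Toeplitz matrix coincide, so $\|\mathbf x_k\mathbf x_k^*-\mathbf y_k\mathbf y_k^*\|_F\le2\delta$. Also $\|\mathbf x_k\|^2+\|\mathbf y_k\|^2\ge1$, whence $\|\mathbf x_k\|\ge1/2$. The elementary inequality

$$(\|\mathbf x\|^2+\|\mathbf y\|^2)\min_{|\omega|=1}\|\mathbf y-\omega\mathbf x\|^2\le2\|\mathbf x\mathbf x^*-\mathbf y\mathbf y^*\|_F^2$$

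provides phases $\omega_k$ with $\|\mathbf y_k-\omega_k\mathbf x_k\|\le3\delta$. Composing two shifts gives $|\omega_{k+k'}-\omega_k\omega_{k'}|\le18\delta$ for $k,k'\le n$.

Modulating $\mathbf u$ changes neither $\delta$ nor $\Delta(\mathbf u)$, and multiplies $\omega_k$ by $e^{\mathrm ik\theta}$. We may thus assume $\omega_n=1$. Then $(\omega_k)_{0\le k<n}$ is multiplicative on $\mathbb Z/n\mathbb Z$ up to an error $36\delta$. Its Fourier coefficients satisfy $\sum_\chi|\hat\omega(\chi)|^2=1$ and

$$\sum_\chi|\hat\omega(\chi)|^2\,\mathrm{Re}\,\hat\omega(\chi)=\frac1{n^2}\,\mathrm{Re}\sum_{k,k'\in\mathbb Z/n\mathbb Z}\omega_k\omega_{k'}\overline{\omega_{k+k'}}\ge1-C\delta^2.$$

Some character therefore has $\mathrm{Re}\,\hat\omega(\chi)\ge1-C\delta^2$. After a second modulation it is the trivial one, and then $\sum_{k<n}\|\mathbf y_k-\mathbf x_k\|^2\le Cn\delta^2$.

By (5), the restriction of $\mathbf u$ to any interval of length $n$ is within $C\delta$ of a constant vector. Cover $\{1,\dots,M\}$ by boundedly many such intervals, with consecutive overlaps of at least $n/2$ points. It follows that $\mathbf u$ is within $C\delta$ of a constant vector, and hence within $C\delta$ of a constant unit vector. □

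### B. Interactions between neighbouring scales

Let $d(j)=\min(j,M+1-j)$. Sensor $j$ has *level* $p$ if $2^p\le d(j)<2^{p+1}$. The levels run from $0$ to $\bar p=\log_2M+\mathcal O(1)$. The coordinate projector of level $p$ is $\mathbf P_p$, and $\mathbf P_{\le p}$, $\mathbf P_{<p}$ are the corresponding sums. The two *sides* of the array are $j\le M/2$ and $j>M/2$. We have

$$M-|j-l|\ge d(j)+d(l)-1,\tag{6}$$

with equality on opposite sides. On a common side, $M-|j-l|\ge(M+1)/2$.

A *band* is a set of consecutive levels. We write $\mathbf X_{\mathcal B}$ and $\mathbf X_E$ for the compressions of $\mathbf X$ to a band $\mathcal B$ and to a subspace $E$. Finally, set

$$w=2\lceil20\log_2\ell\rceil,\qquad t_p=p\log2.$$

As in [12], we reduce the problem to narrow frequency windows. Here this is done through an exact averaging identity.

**Lemma 4.** *Let $\mathcal B=[i,i']$ be a band of $R$ levels. There are at most $7\cdot2^i$ subspaces $E$, of dimension at most $C2^R\ell^6$ and supported on the levels $[i-1,i'+1]$, such that every Hermitian Toeplitz matrix satisfies*

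$$\|\mathbf X_{\mathcal B}\|\le\max_E\|\mathbf X_E\|+4\ell^{-3}\|\mathbf X\|.$$

*Proof.* Let $n=\max(1,2^{i-1})$. Split the sensors of levels $[i-1,i'+1]$ into at most $C2^R\ell^6$ intervals $B$ of length at most $\lceil n\ell^{-6}\rceil$. Let $E_\nu$ be the space of vectors $\mathbf x$ supported there for which $e^{-\mathrm ij\nu}x_j$ is constant on each $B$.

For a unit vector $\mathbf u$ supported on $\mathcal B$, define $[\mathbf u_\nu]_j=n^{-1/2}\sum_{k=0}^{n-1}e^{\mathrm ik\nu}u_{j-k}$. All the shifts of $\mathbf u$ involved are supported on the levels $[i-1,i'+1]$. Since $\mathbf X$ is Toeplitz, integration over $\nu$ gives

$$\int\mathbf u_\nu^*\mathbf X\mathbf u_\nu=\mathbf u^*\mathbf X\mathbf u,\qquad\int\|\mathbf u_\nu\|^2=1.$$

Put $z_j=e^{-\mathrm ij\nu}[\mathbf u_\nu]_j=n^{-1/2}\sum_{j-n<l\le j}e^{-\mathrm il\nu}u_l$. For $j,j'\in B$, Parseval's identity yields $\int|z_j-z_{j'}|^2\le n^{-1}\sum_{l\in B\cup(B-n)}|u_l|^2$. By (5), $\int\mathrm{dist}(\mathbf u_\nu,E_\nu)^2\le\ell^{-6}$.

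We retain $7n$ equally spaced frequencies. If $\nu'$ is the one nearest to $\nu$, every unit vector of $E_\nu$ is within $\ell^{-6}$ of $E_{\nu'}$. It remains to integrate the inequality

$$|\mathbf u_\nu^*\mathbf X\mathbf u_\nu|\le\|\mathbf X_{E_{\nu'}}\|\|\mathbf u_\nu\|^2+2\|\mathbf X\|\|\mathbf u_\nu\|\,\mathrm{dist}(\mathbf u_\nu,E_{\nu'}).\qquad\square$$

**Lemma 5.** *With probability tending to one:*

*(a) every band $\mathcal B=[i,i']$ with at most $w^3$ levels and $i'\le\bar p-w$ satisfies $\|\mathbf G_{\mathcal B}\|\le\frac34\sqrt{w^{10}+2t_i}$;*

*(b) the band $\mathcal B$ of the $2w^4$ highest levels satisfies $\|\mathbf G_{\mathcal B}\|\le b+Cw^8/b$.*

*Proof.* We apply Lemma 4, whose error term is $\mathcal O(\ell^{-2})$ by (4). Let $\mathbf P$ project onto the enlarged band. The matrix $\mathbb E[\mathbf G\mathbf P\mathbf G]$ is diagonal. By (6), its entries are at most $\sum_l\mathbf P_{ll}/d(l)\le Cw^4$. Since $\log\dim E\le Cw^4$, (G4) gives

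$$\mu:=\mathbb E\|\mathbf G_E\|\le Cw^4.$$

(a) Split a unit vector of $E$ into its two sides, $\mathbf u=\mathbf u_1+\mathbf u_2$. Then $\|\mathbf u_1\mathbf u_2^*+\mathbf u_2\mathbf u_1^*\|_F\le1/\sqrt2$. The matrices $\mathbf u_1\mathbf u_1^*$ and $\mathbf u_2\mathbf u_2^*$ occupy only $o(M)$ central diagonals, each with sum at most one in modulus. Their projections therefore have Frobenius norm $o(1)$.

By (2), $\mathbf u^*\mathbf G\mathbf u$ has standard deviation at most $0.72$. By (G3),

$$\mathbb P\Big(\|\mathbf G_E\|>\mu+0.72\sqrt{w^{10}+2t_i}\Big)\le2^{-i}e^{-w^{10}/2}.$$

Since $\mu=o(w^5)$, a union bound over the subspaces and the $\mathcal O(\ell^2)$ bands proves (a).

(b) Fix $E$. Take a uniform grid of $\lceil4bM\rceil$ angles, so that every steering vector is within $1/b$ of one on the grid. For $\theta$ on the grid and $r\in\{1/b,2/b,4/b,\dots\}$ with $r\le1/4$, form the *piece* consisting of the unit vectors of $E$ such that

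$$\|\mathbf u-\mathbf a(\theta)\|\le2r,\qquad\text{and}\quad\Delta(\mathbf u)\ge r/2\ \text{ if }r>1/b.$$

Add one last piece $\{\Delta(\mathbf u)\ge1/8\}$, to which we assign $r=1$. Up to a phase, every unit vector of $E$ belongs to a piece.

For a nonempty piece indexed by $\theta$, the projection of $\mathbf a(\theta)$ on $E$ has squared norm at least $3/4$. These squared norms sum over the grid to at most $5b\dim E$. There are thus at most $e^{Cw^4}$ nonempty pieces.

Each piece has diameter at most $4r$, so the expected supremum of $\mathbf u^*\mathbf G\mathbf u$ over it is at most $8r\mu$. If $r>1/b$, Lemma 3 bounds the variances on the piece by $1-cr^2$. For $x\in[b,2b]$, the Cauchy–Schwarz inequality gives

$$x^2\le\frac{(x-8r\mu)^2}{1-cr^2}+\frac{(8r\mu)^2}{cr^2}.$$

By (G3), the supremum exceeds $x$ with probability at most $\exp(-x^2/2+Cw^8)$. The same bound holds for $r=1/b$, because the variances are at most one and $(x-8\mu/b)^2\ge x^2-32\mu$.

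Take $x^2=2\ell+C'w^8$ with $C'$ large. Summing over the pieces, over at most $7M$ subspaces and over $\pm\mathbf G$ proves (b). □

### C. Interactions between distant scales

Let $\mathbf G_q=\mathbf P_q\mathbf G\mathbf P_{\le q-w}$ and $e_q=\ell^{-2}+2^{(q-\bar p)/2}$. Note that $\sum_qe_q\le C$.

**Lemma 6.** *With probability tending to one, for all levels $q$ and $r$,*

$$\big\|\mathbf P_{\le q-w/2}\big(\mathbf G\mathbf P_q\mathbf G-(\log2)\mathbf I\big)\mathbf P_{\le q-w/2}\big\|\le Ce_q,\tag{7}$$

$$\|\mathbf P_r\mathbf G\mathbf G_q\|\le C,\tag{8}$$

$$\|\mathbf G_r^*\mathbf G\mathbf G_q\|\le C\ell^{-2}\quad\text{if }|r-q|\le w/2.\tag{9}$$

*Proof.* For a set of lags $\Lambda$ and a vector $\mathbf u$, put

$$\varphi_\Lambda(\theta)=\sum_{m\in\Lambda}\frac{g_me^{\mathrm im\theta}}{\sqrt{M-|m|}},\qquad v(\Lambda)=\sum_{m\in\Lambda}\frac1{M-|m|},\qquad\hat u(\theta)=\sum_ju_je^{\mathrm ij\theta}.$$

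Thus $\mathbb E|\varphi_\Lambda|^2=v(\Lambda)$. Call $\Lambda$ *$q$-admissible* if $v(\Lambda)\le3$ and $M-|m|\ge2^q$ on $\Lambda$. A *cell* is the part of a level lying on one side. Suppose that $I$ is a cell of level $q$, and that $J$ lies on one side and has levels at most $q$. Then $\pm(I-J)$ is $q$-admissible, by (6).

*Step 1: an averaging estimate.* Let $\Psi$ be a product of at most four functions $\varphi_\Lambda$ or $\overline{\varphi_\Lambda}$ with $q$-admissible lag sets. By modulation invariance, $\mathbb E\Psi$ does not depend on $\theta$. Let $J,J'$ be intervals of length at most $2^{q+1-w/2}$. We claim that, with probability at least $1-1/M$,

$$\Big|\int(\Psi-\mathbb E\Psi)\,\hat u\,\overline{\hat u'}\Big|\le\ell^{-6}\|\mathbf u\|\|\mathbf u'\|\tag{10}$$

for all $\mathbf u,\mathbf u'$ supported on $J,J'$ respectively.

Indeed, we may replace $\Psi-\mathbb E\Psi$ by its convolution $Z$ with the kernel $\sum_{m\in J'-J}e^{\mathrm im\theta}$. This kernel has squared $L^2$ norm at most $2^{q+2-w/2}$. The derivative of $\varphi_\Lambda$ with respect to $\mathbf G$, in a direction of unit Frobenius norm, has $L^2$ norm at most $2^{-q/2}$. Hence

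$$\|\nabla Z(\theta)\|\le C2^{-w/4}\big(1+\max_\Lambda\sup|\varphi_\Lambda|\big)^3.$$

By (G1) and Lemma 1, $\mathbb E|Z(\theta)|^2\le C2^{-w/2}\ell^3$. A second use of Lemma 1 gives $\sup|Z|\le C2^{-w/4}\ell^{7/2}\le\ell^{-6}$, which proves (10).

We need (10) in only $\mathcal O(\ell^2)$ cases. We assume from now on that all of them hold, and that $\|\mathbf G\|\le C\ell$.

*Step 2: reduction to convolutions.* Let $I$ be a cell of level $q$. Let $J$ consist of the levels at most $q-w/2$, or at most $q-w$, on one side. Split $I-J$ into $\Lambda=\{m:m+J\subset I\}$ and a remainder $\Lambda'$. Then $|\Lambda'|\le2|J|$, so $v(\Lambda')\le2^{2-w/2}$. For $\mathbf u$ supported on $J$, the restriction of $\mathbf G\mathbf u$ to $I$ equals $\mathbf x+\mathbf x'$, where $\mathbf x$ is supported on $I$ and

$$\hat x=\varphi_\Lambda\hat u,\qquad\|\mathbf x\|^2=\big(v(\Lambda)+\mathcal O(\ell^{-6})\big)\|\mathbf u\|^2,\qquad\|\mathbf x'\|\le2\ell^{-3}\|\mathbf u\|.$$

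The two estimates follow from (10) with $\Psi=|\varphi_\Lambda|^2$ and $\Psi=|\varphi_{\Lambda'}|^2$. Since $\|\mathbf G\|\le C\ell$, discarding $\mathbf x'$ costs $\mathcal O(\ell^{-2})$ in each of (7)–(9).

*Step 3: the three bounds.* If $I,J$ are on opposite sides and $q<\bar p$, equality in (6) gives $v(\Lambda)=\log2+\mathcal O(2^{-w/2})$. The two blocks of this type have orthogonal domains and orthogonal ranges. If $I,J$ are on the same side, $v(\Lambda)\le C2^{q-\bar p}$. This proves (7) for $q<\bar p$. For $q=\bar p$, the bound $v(\Lambda)\le3$ suffices.

If $I'$ is a cell of any level, $I'-I$ is $q$-admissible. The restriction of $\mathbf G\mathbf x$ to $I'$ has squared norm at most $\int|\varphi_{I'-I}\varphi_\Lambda|^2|\hat u|^2$. By (10) this is at most $C\|\mathbf u\|^2$, which proves (8).

For (9), assume $r\le q$. The bilinear form of $\mathbf G_r^*\mathbf G\mathbf G_q$ reduces to a bounded number of integrals $\int\Psi\,\hat u\,\overline{\hat u'}$. In each, $\Psi$ is a product of three factors with $r$-admissible lag sets, and both supports have length at most $2^{q+1-w}\le2^{r+1-w/2}$. Since $\Psi$ is odd in $\mathbf G$, we have $\mathbb E\Psi=0$, and (10) applies. □

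### D. The proof

We first bound $\mathbf G$ on the event of Lemmas 5 and 6. This part of the argument is deterministic.

**Weights.** For $t\ge0$, put $y=w^{10}+2t$ and

$$f(t)=\sqrt{y+2w^9\log y},\qquad f_p=f(t_p),\qquad\mathbf F=\sum_pf_p\mathbf P_p.$$

We have $(f^2)'=2+4w^9/y\in[2,3]$. The function $h=f+w^9/f$ satisfies

$$h'\ge\frac{(1+2w^9/y)(1-w^9/y)}f\ge\frac1f.$$

Comparing the sum below with an integral, we obtain for every $p$

$$f_p+\frac{w^9}{f_p}+\sum_{q>p}\frac{\log2}{f_q}\le h(\ell)\le b+\frac{Cw^{10}}b.\tag{11}$$

We also have $\sum_{q>p}f_q^{-3}\le C/f_p$, and $f_q\le Cf_p$ when $|p-q|\le2w^4$. On the $2w^4$ highest levels, $f_p$ exceeds the bound of Lemma 5(b) by at least $w^{10}/(4b)$.

**Gluing the bands.** We average over partitions of the levels, in the spirit of the localization formulas used for Schrödinger operators [21]. The margin at the highest levels is very small. As in Agmon's method [22], we use exponential weights, so that cuts there are rare.

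Let $\tau_0=\bar p-w-w^4$. Draw an auxiliary integer $\tau\in[\tau_0,\bar p-w]$ with probabilities proportional to $e^{-\tau/w^3}$. Partition the levels into $[\tau,\bar p]$ and consecutive bands of $w^3$ levels below $\tau$, the lowest band being possibly shorter. Let $\rho_p$ be the probability that $\tau>p$. Let $c_{pq}$ be the probability that $p$ and $q$ fall in different bands.

A band starts at a given level $j\ge1$ with probability at most $Cw^{-3}e^{-(j-\tau_0)_+/w^3}$. On the other hand, $\rho_p\ge e^{-(p+1-\tau_0)_+/w^3}-e^{-w}$. Therefore

$$c_{pq}\le Cw^{-2}\big(\min(\rho_p,\rho_q)+e^{-w}\big)\qquad\text{if }|p-q|<w.\tag{12}$$

The mean of the block diagonal part of $\mathbf G$ is $\bar{\mathbf G}=\sum_{p,q}(1-c_{pq})\mathbf P_p\mathbf G\mathbf P_q$. Applying Lemma 5 to each band and averaging, we get

$$\mathbf F-\bar{\mathbf G}\ge\sum_p\Big((1-\rho_p)\frac{w^{10}}{4b}+\rho_p\frac{f_p}4\Big)\mathbf P_p.$$

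Define

$$\mathbf D=\bar{\mathbf G}+\sum_{|p-q|<w}c_{pq}\mathbf P_p\mathbf G\mathbf P_q.$$

For $|p-q|<w$, Lemma 5 gives $\|\mathbf P_p\mathbf G\mathbf P_q\|\le\min(f_p,f_q)$. With (12), this yields $\mathbf D-\bar{\mathbf G}\le Cw^{-1}\sum_p(\rho_p+e^{-w})f_p\mathbf P_p$. Since $\rho_p=1$ for $p<\tau_0$, we conclude that

$$\mathbf F-\mathbf D\ge\sum_{p<\tau_0}\frac{f_p}6\mathbf P_p+\frac{w^{10}}{5b}\sum_{p\ge\tau_0}\mathbf P_p.\tag{13}$$

The blocks of $\mathbf D$ are those of $\mathbf G$ multiplied by numbers in $[0,1]$, and they vanish for $|p-q|\ge2w^4$. By construction,

$$\mathbf G=\mathbf D+\mathbf U+\mathbf U^*,\qquad\mathbf U=\sum_q\mathbf G_q\mathbf C_q,\qquad\mathbf C_q=\sum_{p\le q-w}c_{pq}\mathbf P_p.$$

**Completing the square.** Since $\mathbf F-\mathbf D>0$, we have

$$\mathbf U+\mathbf U^*\le\mathbf F-\mathbf D+\mathbf U^*(\mathbf F-\mathbf D)^{-1}\mathbf U.$$

Let $\mathbf u$ be a unit vector and $\mathbf z=\mathbf F^{-1}\mathbf U\mathbf u$. Using the resolvent identity twice gives

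$$\mathbf u^*\mathbf G\mathbf u\le\mathbf u^*\mathbf F\mathbf u+\mathbf z^*\mathbf F\mathbf z+\mathbf z^*\mathbf D\mathbf z+(\mathbf D\mathbf z)^*(\mathbf F-\mathbf D)^{-1}\mathbf D\mathbf z.\tag{14}$$

Put $\mathbf z_q=\mathbf P_q\mathbf z=\mathbf G_q\mathbf C_q\mathbf u/f_q$, $n_q=\|\mathbf P_{<q}\mathbf u\|$ and $Q=\mathbf u^*\mathbf F^{-1}\mathbf u$. Exchanging the order of summation shows that

$$\sum_q\frac{n_q^2}{f_q^3}+\sum_q\frac{e_qn_q^2}{f_q}\le CQ,\qquad\text{while}\quad\frac1b\le CQ.\tag{15}$$

By (7), the second term of (14) satisfies

$$\mathbf z^*\mathbf F\mathbf z\le\sum_q\frac{(\log2)\,n_q^2}{f_q}+CQ.$$

For the third term, consider $r\le q<r+2w^4$. If $q-r\le w/2$, then (9) gives $|\mathbf z_r^*\mathbf G\mathbf z_q|\le Ce_qn_q^2/f_q$. Otherwise, (7) gives $\|\mathbf P_r\mathbf G\mathbf z_q\|\le(\|\mathbf P_r\mathbf u\|+Ce_qn_q)/f_q$ and $\|\mathbf z_r\|\le Cn_r/f_r$. In both cases,

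$$|\mathbf z_r^*\mathbf G\mathbf z_q|\le C\Big(\frac{\|\mathbf P_r\mathbf u\|^2}{f_r}+\frac{n_r^2}{f_r^3}+\frac{e_qn_q^2}{f_q}\Big).$$

By (15), $|\mathbf z^*\mathbf D\mathbf z|\le Cw^4Q$.

For the last term, (8) gives $\|\mathbf P_r\mathbf D\mathbf z\|^2\le Cw^4\sum_{|q-r|<2w^4}n_q^2/f_q^2$. By (13) and (15), the levels $r<\tau_0$ contribute at most $Cw^8Q$. The other $\mathcal O(w^4)$ levels contribute at most $Cw^{12}b^{-2}\cdot b\,w^{-10}\le Cw^2Q$.

The errors add up to at most $w^9Q$. Thus (14) and (11) give

$$\mathbf u^*\mathbf G\mathbf u\le\sum_p\|\mathbf P_p\mathbf u\|^2\Big(f_p+\frac{w^9}{f_p}+\sum_{q>p}\frac{\log2}{f_q}\Big)\le h(\ell).$$

Since $-\mathbf G$ has the law of $\mathbf G$, we have $\|\mathbf G\|\le h(\ell)$ with probability tending to one.

**Transfer to $\mathbf H$.** The function $S(\mathbf X)=\ell^{-2}\log\mathrm{Tr}(e^{\ell^2\mathbf X}+e^{-\ell^2\mathbf X})$ lies between $\|\mathbf X\|$ and $\|\mathbf X\|+2/\ell$. Duhamel's formula and Hölder's inequality give

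$$\Big|\frac{d^k}{dt^k}\mathrm{Tr}\,e^{\mathbf X+t\mathbf X'}\Big|\le\|\mathbf X'\|^k\,\mathrm{Tr}\,e^{\mathbf X+t\mathbf X'}.$$

Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Lemma 2 then applies to $\Theta=\psi(\ell(S-h(\ell)))$. It yields $\mathbb P(\|\mathbf H\|>h(\ell)+3/\ell)\to0$, which is the required upper bound.

**Lower bound.** At the $M$ Fourier frequencies $2\pi j/M$, the variables $\mathbf a^*\mathbf H\mathbf a$ are independent standardized Gamma variables of shape $N$. By Stirling's formula, their density is at least $ce^{-x^2/2}$ on $[0,2b]$. Each one therefore exceeds $x_M=\sqrt{2\ell-2\log\ell}$ with probability at least $c\sqrt\ell/M$.

Fix $k$ disjoint closed arcs of positive length. With probability tending to one, each arc contains a Fourier frequency at which $x_M$ is exceeded. By (2), (3), (G2) and a union bound, we may also assume that $|\mathbf a(\theta)^*\mathbf H\mathbf a(\theta')|\le M^{-1/2}$ for all Fourier frequencies in distinct arcs. The min-max principle gives $\lambda_k(\mathbf H)\ge x_M-kM^{-1/2}$, which completes the proof. □

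## APPENDIX B
## PROOF OF PROPOSITION 1

Fix $\lambda>1$, and define

$$\mathbf F_\lambda=b\sum_p\sqrt{\lambda^2-1+t_p/\ell}\;\mathbf P_p,\qquad\mathbf L=\mathbf F_\lambda^{-1}\mathbf U.$$

We work on the event of Appendix A-D, and let constants depend on $\lambda$. By (13), $\mathbf F_\lambda-\mathbf D\ge\mathbf F_\lambda-\mathbf F\ge cb\mathbf I$. By (7) and (8), $\|\mathbf L\|\le C$ and $\|\mathbf D\mathbf L\|\le Cw^4$. Since $c_{pq}=1$ for $q\ge p+2w^4$, (7) and a Riemann sum give, in norm,

$$\mathbf U^*\mathbf F_\lambda^{-1}\mathbf U=\lambda b\mathbf I-\mathbf F_\lambda+o(b).$$

Expanding the product on the right, we deduce that

$$\lambda b\mathbf I-\mathbf G=(\mathbf I-\mathbf L)^*(\mathbf F_\lambda-\mathbf D)(\mathbf I-\mathbf L)+o(b).$$

The left side is at least $cb\mathbf I$, so the error changes its inverse by $o(1/b)$. The matrix $\mathbf L$ strictly raises levels. Hence $\mathbf I-\mathbf L$ is invertible and $\mathbf L^*\mathbf e_1=\mathbf 0$. Moreover, $\mathbb E\|\mathbf D\mathbf e_1\|^2\le Cw^4$. Consequently,

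$$\mathbf e_1^*(\lambda\mathbf I-\mathbf G/b)^{-1}\mathbf e_1=b\,\mathbf e_1^*(\mathbf F_\lambda-\mathbf D)^{-1}\mathbf e_1+o_{\mathbb P}(1)=\frac1{\sqrt{\lambda^2-1}}+o_{\mathbb P}(1).$$

The limit is the Cauchy transform $m(\lambda)$ of the arcsine law. The measures are supported in $[-2,2]$ with probability tending to one, so the statement holds for $\mathbf G$. To pass to $\mathbf H$, apply Lemma 2 to $\Theta(\mathbf X)=|\mathbf e_1^*(z\mathbf I-\mathbf X/b)^{-1}\mathbf e_1-m(z)|^2$ for each nonreal $z$. □

## APPENDIX C
## PROOFS OF THEOREMS 2 AND 3 AND OF PROPOSITION 2

### A. Preliminary results

**Lemma 7.** *If $\mathbf x$ is deterministic with entries $\mathcal O(M^{-1/2})$, then $\|\mathbf H\mathbf x\|+\|\mathbf H^2\mathbf x\|=\mathcal O_{\mathbb P}(1)$.*

*Proof.* By modulation invariance, $\mathbb E\mathbf H^4$ is diagonal. It is thus enough to prove that $\mathbb E\,\mathrm{Tr}\,\mathbf H^4\le CM$. We have

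$$\mathbb E\mathbf H^4=(1-1/N)\,\mathbb E\mathbf G^4+\mathbb E\mathbf X_1^4/N,$$

and the last term tends to zero in norm by (4). Wick's formula and the inequality $|\mathrm{Tr}(\mathbf X\mathbf X')^2|\le\mathrm{Tr}\,\mathbf X^2\mathbf X'^2$, valid for Hermitian matrices, give $\mathbb E\,\mathrm{Tr}\,\mathbf G^4\le3\,\mathrm{Tr}(\mathbb E\mathbf G^2)^2$. Finally, $\mathbb E\mathbf G^2$ is diagonal with entries at most $2+2\log(M/d(j))$, and their squares sum to $\mathcal O(M)$. □

Let $\dot{\mathbf a}_k=(\mathbf I-\mathbf a_k\mathbf a_k^*)\mathbf a'(\theta_k)/M$. Direct computation gives $\|\dot{\mathbf a}_k\|^2\to1/12$, $\mathbf A^*\dot{\mathbf a}_k=\mathcal O(M^{-1/2})$ and $\mathbf A^*\mathbf A=\mathbf I+\mathcal O(M^{-1/2})$. Define

$$\xi_k=\mathbf a_k^*\mathbf H\mathbf a_k,\qquad\xi_k'=\sqrt{24}\;\mathrm{Re}(\dot{\mathbf a}_k^*\mathbf H\mathbf a_k).$$

These are the inner products of $\mathbf H$ with $\mathbf a_k\mathbf a_k^*$ and with $\sqrt6\,M^{-1}(\mathbf a\mathbf a^*)'(\theta_k)$. Those $2K$ matrices are Toeplitz and asymptotically orthonormal. By (2), (G2) and Lyapunov's theorem,

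$$(\xi_k,\xi_k')_{k\le K}\xrightarrow{\mathcal D}\mathcal N_{\mathbb R^{2K}}(\mathbf 0,\mathbf I).\tag{16}$$

### B. The proofs

Under Assumption 2, $\|\mathbf s_k\|^2/\sqrt N=\beta_k+\mathcal O_{\mathbb P}(b/\sqrt N)$. By conditioning on $\mathbf S$, it therefore suffices to prove Theorems 2 and 3 under Assumption 1. Write

$$\mathbf Z=\sqrt N(\tilde{\mathbf R}-\mathbf I)=\mathbf B+\mathbf H+\boldsymbol\Xi,\qquad\mathbf B=\sum_k\beta_k\mathbf a_k\mathbf a_k^*,$$

where, with $\mathbf g_k=\mathbf V\mathbf s_k^*/\|\mathbf s_k\|\sim\mathcal N_{\mathbb C^M}(\mathbf 0,\mathbf I)$,

$$\boldsymbol\Xi=\sum_{k\ne l}\frac{\mathbf s_k\mathbf s_l^*}{\sqrt N}\pi_{\mathcal T}(\mathbf a_k\mathbf a_l^*)+\sum_k\sqrt{\gamma_k}\,\pi_{\mathcal T}(\mathbf a_k\mathbf g_k^*+\mathbf g_k\mathbf a_k^*).$$

We have $\mathbb E\|\pi_{\mathcal T}(\mathbf a_k\mathbf g_k^*)\|_F^2=(2M-1)/M$. Together with (1) and (3), this gives $\|\boldsymbol\Xi\|=o_{\mathbb P}(1/b)$. Since $\mathbf B\ge0$ has rank $K$, Weyl's inequalities and Theorem 1 yield

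$$\lambda_{K+1}(\mathbf Z)\le b+o_{\mathbb P}(1),\qquad\lambda_K(\mathbf Z)\ge b-o_{\mathbb P}(1).\tag{17}$$

**Theorem 2.** Let $\mathbf r_k=\mathbf H\mathbf a_k-\xi_k\mathbf a_k$ and $\mathbf x_k=\mathbf a_k+\mathbf r_k/\beta_k$. By (2) and (3), $\mathbf A^*\mathbf r_k=\mathcal O_{\mathbb P}(\sqrt{\ell/M})$. By Lemma 7, $\|\mathbf x_k-\mathbf a_k\|=\mathcal O_{\mathbb P}(1/b)$ and

$$\mathbf Z\mathbf x_k-(\beta_k+\xi_k)\mathbf x_k=\frac{\mathbf H\mathbf r_k-\xi_k\mathbf r_k}{\beta_k}+o_{\mathbb P}(1/b)=\mathcal O_{\mathbb P}(1/b).\tag{18}$$

Let $\mathcal E_k=\{\beta_k+\xi_k>b\}$ and $\mathcal E=\bigcap_k\mathcal E_k$. By (1) and (16), $|\beta_k+\xi_k-b|^{-1}=\mathcal O_{\mathbb P}(1)$.

Multiply (18) by $\tilde{\boldsymbol\Pi}$ on $\mathcal E_k$, and by $\mathbf I-\tilde{\boldsymbol\Pi}$ on its complement. By (17), $\|\tilde{\boldsymbol\Pi}\mathbf a_k\|=\mathcal O_{\mathbb P}(1/b)$ in the first case, and $\|(\mathbf I-\tilde{\boldsymbol\Pi})\mathbf a_k\|=\mathcal O_{\mathbb P}(1/b)$ in the second. The projectors $\tilde{\boldsymbol\Pi}$ and $\boldsymbol\Pi$ have the same rank, so

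$$\tilde\eta(\theta_k)=1-\mathbb 1_{\mathcal E_k}+o_{\mathbb P}(1),\qquad\|\tilde{\boldsymbol\Pi}-\boldsymbol\Pi\|=1-\mathbb 1_{\mathcal E}+o_{\mathbb P}(1).$$

The theorem follows from (16). □

**Theorem 3.** The conditioning event differs from $\mathcal E$ by an event of vanishing probability, so we work on $\mathcal E$. There $\tilde{\boldsymbol\Pi}=\mathbf I-\mathbf A\mathbf A^*+o_{\mathbb P}(1)$.

Since $\|\mathbf a^{(n)}(\theta)\|\le M^n$, the function $t\mapsto\tilde\eta(\theta_k+t/M)$ converges to $1-\big(\frac{\sin(t/2)}{t/2}\big)^2$, locally uniformly and with two derivatives. The limit has second derivative $1/6$ at zero. For small fixed $t_0$, $\tilde\eta$ is thus strictly convex on each interval $|\theta-\theta_k|\le t_0/M$, and it stays bounded away from zero outside these intervals. With probability tending to one, its $K$ deepest minima lie one in each interval. It follows that $M(\tilde\theta_k-\theta_k)=o_{\mathbb P}(1)$.

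Let $\tilde{\mathbf P}=\mathbf I-\tilde{\boldsymbol\Pi}$. As $\mathbf a_k^*\mathbf a'(\theta_k)$ is purely imaginary, $\tilde\eta'(\theta_k)=-2M\,\mathrm{Re}(\dot{\mathbf a}_k^*\tilde{\mathbf P}\mathbf a_k)$. The mean value theorem gives

$$M(\tilde\theta_k-\theta_k)=(12+o_{\mathbb P}(1))\,\mathrm{Re}(\dot{\mathbf a}_k^*\tilde{\mathbf P}\mathbf a_k).$$

Since $\tilde{\mathbf P}$ commutes with $\mathbf Z$,

$$\beta_k\dot{\mathbf a}_k^*\tilde{\mathbf P}\mathbf a_k=(\mathbf Z\dot{\mathbf a}_k)^*\tilde{\mathbf P}\mathbf a_k-(\tilde{\mathbf P}\dot{\mathbf a}_k)^*(\mathbf Z-\beta_k\mathbf I)\mathbf a_k.$$

By Lemma 7, the vectors $\mathbf Z\dot{\mathbf a}_k=\mathbf H\dot{\mathbf a}_k+o_{\mathbb P}(1)$ and $(\mathbf Z-\beta_k\mathbf I)\mathbf a_k$ are $\mathcal O_{\mathbb P}(1)$. Moreover, $\tilde{\mathbf P}\mathbf a_k=\mathbf a_k+o_{\mathbb P}(1)$ and $\|\tilde{\mathbf P}\dot{\mathbf a}_k\|\le\|\mathbf Z\dot{\mathbf a}_k\|/\lambda_K(\mathbf Z)=o_{\mathbb P}(1)$. Therefore

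$$\beta_kM(\tilde\theta_k-\theta_k)=\sqrt6\,\xi_k'+o_{\mathbb P}(1).$$

The event $\mathcal E$ depends only on the $\xi_k$, so (16) completes the proof. □

**Proposition 2.** Here $\mathbf s_1\mathbf s_2^*/\sqrt N$ and $\|\mathbf s_k\|^2/\sqrt N-\beta$ are $\mathcal O_{\mathbb P}(b/\sqrt N)$. We thus still have $\mathbf Z=\mathbf B+\mathbf H+o_{\mathbb P}(1/b)$, and (17) holds.

The positive eigenvalues of $\mathbf B$ are $\mu_\pm=\beta(1\pm|\mathbf a_1^*\mathbf a_2|)$. Its unit eigenvectors $\mathbf u_\pm$ have entries $\mathcal O(M^{-1/2})$. Since $\mu_+-b\ge cb$, Lemma 7 and (17) give $\tilde{\boldsymbol\Pi}\mathbf u_+=o_{\mathbb P}(1)$.

Put $\xi=\mathbf u_-^*\mathbf H\mathbf u_-$ and

$$\mathbf x=\mathbf u_-+(\mu_-\mathbf I-\mathbf B)^\sharp(\mathbf H\mathbf u_--\xi\mathbf u_-),$$

where $\sharp$ denotes the pseudo-inverse. The correction is a combination of $\mathbf H\mathbf u_-$ and $\mathbf u_\pm$ with coefficients $\mathcal O_{\mathbb P}(1/b)$. As in (18), $\mathbf Z\mathbf x-(\mu_-+\xi)\mathbf x=\mathcal O_{\mathbb P}(1/b)$.

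We have $\zeta_M\ge|\mathbf a_1^*\mathbf u_-|^2\ge c$, so $\xi/\zeta_M$ is asymptotically standard normal. The argument of Theorem 2 then gives $\|\tilde{\boldsymbol\Pi}-\boldsymbol\Pi\|=\mathbb 1_{\{\mu_-+\xi\le b\}}+o_{\mathbb P}(1)$, and the result follows. □

## APPENDIX D
## PROOF OF THEOREM 4

Conditioning on the DoA, Appendix C gives $\mathbb P(\mathcal E)\to p_*$ and $\mathbb P(\mathcal E\setminus\tilde\Omega)\to0$. It remains to prove that $\mathbb P(\hat\Omega\setminus\mathcal E_k)\to0$ for each $k$ and every estimator, R-MUSIC included.

Fix $k$ and condition on the DoA and signals of the other sources. The estimator is then a function of $\mathbf Y'=\mathbf a_k\mathbf s_k+\mathbf V$. Put

$$X(\theta)=\sqrt N\big(\|\mathbf a(\theta)^*\mathbf Y'\|^2/N-1\big).$$

Then $X(\theta_k)=\beta_k+\xi_k+o_{\mathbb P}(1)$. Let $\mathcal N$ be the set of angles within $r_M$ of an output of the estimator. In view of (16), it suffices to show that, for each $\delta>0$,

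$$\mathbb P\big(\theta_k\in\mathcal N,\ X(\theta_k)\le b-\delta\big)\to0.\tag{19}$$

Given $\theta_k=\theta$, the density of $\mathbf Y'$ with respect to the law $\mathbb P_0$ of $\mathbf V$ is

$$L(\theta)=(1+\gamma_k)^{-N}\exp\Big(\frac{\gamma_k}{1+\gamma_k}\big(N+\sqrt NX(\theta)\big)\Big).$$

Let $L_\delta=L\,\mathbb 1_{\{X\le b-\delta\}}$. For $x,\gamma\ge0$,

$$\frac{\gamma(1+x)}{1+\gamma}-\log(1+\gamma)\le x-\log(1+x)\le\frac{x^2}2.$$

Hence $L_\delta\le e^{(b-\delta)^2/2}=M\epsilon_M$ with $\epsilon_M\to0$. Also $\mathbb E_0L_\delta\le1$. The probability in (19) equals $\mathbb E_0\int\mathbb 1_{\mathcal N}L_\delta$.

Divide the circle into $n$ equal arcs $\mathcal I$, with $n$ fixed, and let $Z_{\mathcal I}=\int\mathbb 1_{\mathcal I}L_\delta$. Then $\mathbb E_0Z_{\mathcal I}\le1/n$. For each $t$, the $M$ variables $L_\delta(t+2\pi j/M)$ are independent under $\mathbb P_0$, with variances at most $M\epsilon_M$. Since $Z_{\mathcal I}$ is the average over $t$ of $M^{-1}\sum_j(\mathbb 1_{\mathcal I}L_\delta)(t+2\pi j/M)$, its variance is at most $\epsilon_M$.

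For large $M$, the set $\mathcal N$ meets at most $2K$ arcs. The probability in (19) is therefore at most $2K/n+n\sqrt{\epsilon_M}$, whatever the estimator and the other sources. Letting $M\to\infty$ and then $n\to\infty$ proves (19). □
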